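# The minimal dimension of standard complementarity reformulations of absolute value equations associated with second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yu, Han and Ma rewrite the equation $Ax-|x|=b$ over the second-order cone $\mathcal K^n$ as a *generalized* linear complementarity problem of dimension $n$. We determine the exact cost of obtaining a *standard* one. We assume $n\ge3$ and allow every reformulation over a product of second-order cones whose matrix is independent of $b$ and whose constant term and recovery map are affine. Let $k$ be the smaller of the nullities of $A-I$ and $A+I$. The minimal dimension is $n+\min\{k,1\}$, against the known general bound $3n$. If $\|A^{-1}\|\le1$, the minimal dimension of a monotone reformulation is $n+\min\{k,2\}$. If $k\ge1$, no reformulation over a single cone exists in any dimension, and for an explicit $4\times4$ matrix this failure already occurs for the one right-hand side $b=0$. We also find the minimal dimension for $Ax+B|x|=b$ with square $A,B$ and $\operatorname{rank}[A\ B]=n$, when both $x$ and $|x|$ are recovered affinely. It never exceeds $n+2$.

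**Keywords.** Absolute value equations; Second-order cone; Linear complementarity problem; Equivalent reformulation; Lower bound.

## 1 Introduction

For $n\ge2$, let
$$\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}: x_1\ge\|x_2\|\}$$
be the *second-order cone* (SOC), and put $\mathcal K^1=\mathbb R_+$. Write $x_+$ and $x_-$ for the projections of $x$ and $-x$ onto $\mathcal K^n$. Then $x=x_+-x_-$, and $|x|=x_++x_-$ is the absolute value of $x$ in the Jordan algebra of $\mathcal K^n$.

We study the absolute value equations associated with SOC (SOCAVEs)
$$Ax-|x|=b \tag{1.1}$$
and their generalized version (SOCGAVEs)
$$Ax+B|x|=b, \tag{1.2}$$
where $A,B\in\mathbb R^{n\times n}$. Much of their interest comes from their relation to the standard linear complementarity problem associated with SOC (SOCLCP),
$$z\in\mathcal K,\qquad w=Nz+q\in\mathcal K,\qquad\langle z,w\rangle=0. \tag{1.3}$$
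Here $\mathcal K\subset\mathbb R^\ell$ is a product of SOCs, and $\ell$ is the *dimension* of the problem.

For the componentwise absolute value, this relation is settled. Mangasarian and Meyer [10] obtained a standard problem of dimension $n$ when $1$ is not an eigenvalue of $A$. Prokopyev [13] removed the condition by enlarging the problem, and Hu and Huang [8] removed it without enlargement by changing the signs of suitable coordinates. Related reductions of horizontal complementarity problems appear in [6, 14], and [7] is a survey.

Over $\mathcal K^n$ the coordinates cannot be pivoted separately, and less is known. Hu, Huang and Zhang [9] rewrote (1.2) as a horizontal problem. Miao et al. [12] gave a standard SOCLCP with $\ell=3n$, whose cone is to be understood as $\mathcal K^n\times\mathcal K^n\times\mathcal K^n$. Miao and Chen [11] reached $\ell=n$ for (1.1), on a single cone, when $1$ is not an eigenvalue of $A$. After comparing these results, Chen, Yu, Han and Ma [3] based a dynamical system for (1.1) on the formulation
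$$Q(x)\doteq Ax+x-b\in\mathcal K^n,\qquad F(x)\doteq Ax-x-b\in\mathcal K^n,\qquad\langle Q(x),F(x)\rangle=0. \tag{1.4}$$
It keeps the dimension and the cone, needs no eigenvalue condition, and is monotone under their stability hypothesis $\|A^{-1}\|\le1$. However, it is not of the form (1.3).

We ask how many of these advantages a standard SOCLCP can retain. Let $n\ge3$, let $k$ be the smaller of the nullities of $A\pm I$, and consider reformulations that are affine in $b$ (Definition 2.1, which covers those of [11, 12]). For SOCAVEs (1.1) we prove the following.

- The minimal dimension is $n+\min\{k,1\}$. Dimension $n+1$ is always attained by an explicit formula that inverts no matrix and matches the solutions one to one (Theorems 3.1 and 3.6).
- A reformulation over a single cone, of whatever dimension, exists only if $k=0$. Thus the eigenvalue condition of [11] is necessary, up to the symmetry $x\mapsto-x$ (Theorem 3.4).
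- If $\|A^{-1}\|\le1$, the minimal dimension of a monotone reformulation is $n+\min\{k,2\}$ (Theorem 3.7).

Theorem 3.6 also gives the minimal dimension for SOCGAVEs (1.2) with $\operatorname{rank}[A\ B]=n$. We know of no earlier general bound below $3n$, and of no earlier lower bound. The question is a nonconvex relative of the theory of cone lifts [5].

Section 2 fixes the notion of reformulation and prepares the geometric tools. Section 3 gives the constructions and then the matching lower bounds. Section 4 contains four examples, one of which excludes a single cone even for a fixed right-hand side. Section 5 concludes.

**Notation.** We write $J=\operatorname{diag}(1,-I)$ and $e=(1,0,\dots,0)^\top$, with sizes clear from the context. The boundary and the affine hull of a set are denoted by $\partial$ and $\operatorname{aff}$. The direction space of an affine space $H$ is $\vec H$, and the linear part of an affine map $\Pi$ is $\vec\Pi$. Unless stated otherwise, $n\ge3$ and $\operatorname{rank}[A\ B]=n$. The rank condition is automatic for (1.1), where $B=-I$.

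## 2 Preliminaries

Let $\mathcal C^m=\{(s,t)\in\mathcal K^m\times\mathcal K^m:\langle s,t\rangle=0\}$. The equality case of the Cauchy–Schwarz inequality gives
$$\mathcal C^m=(\mathcal K^m\times\{0\})\cup(\{0\}\times\mathcal K^m)\cup\mathcal D^m, \tag{2.1}$$
where $\mathcal D^1=\emptyset$ and, for $m\ge2$, $\mathcal D^m$ is the $m$-dimensional manifold
$$\mathcal D^m=\{(\alpha(1,u),\beta(1,-u)):\alpha,\beta>0,\ \|u\|=1\}.$$
In $\mathbb R^{2n}$ consider the subspaces
$$\Lambda_\lambda=\{(s,\lambda Js):s\in\mathbb R^n\}\quad(\lambda\in\mathbb R),\qquad\Lambda_\infty=\{0\}\times\mathbb R^n.$$
Any two of them are complementary. The sets $\mathcal D^n\cap\Lambda_\lambda$, $0<\lambda<\infty$, partition $\mathcal D^n$, and each is a linear copy of $\partial\mathcal K^n\setminus\{0\}$.

**Lemma 2.1** ([4, Proposition 4.1], [3, Lemma 3.2]). *The map $x\mapsto(x_+,x_-)$ is a bijection from $\mathbb R^n$ onto $\mathcal C^n$. Equivalently, $(s,t)\in\mathcal C^n$ if and only if $s+t=|s-t|$.*

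With $S=B+A$ and $T=B-A$, SOCGAVEs (1.2) therefore become
$$Ss+Tt=b,\qquad(s,t)\in\mathcal C^n. \tag{2.2}$$
The space $\mathcal M=\ker[S\ T]$ has dimension $n$. Define
$$k=\min\{\dim\ker S,\ \dim\ker T\},\qquad d=\min_{\lambda\in\mathbb R}\dim\ker(S+\lambda TJ).$$
The second minimum is attained at all but finitely many $\lambda$. By semicontinuity of the rank, $\dim(\mathcal M\cap\Lambda_\lambda)\ge d$ also holds for $\lambda=\infty$. Since $\mathcal M\supset\ker S\times\ker T$, we obtain
$$d\le k\le n/2. \tag{2.3}$$

We call (2.2) *monotone* if $\langle s,t\rangle\ge0$ on $\mathcal M$. For SOCAVEs (1.1), a point of $\mathcal M$ satisfies $4\langle s,t\rangle=\|Ax\|^2-\|x\|^2$ with $x=s-t$, so monotonicity means exactly $\|A^{-1}\|\le1$. Moreover $d\le1$ for (1.1), because $S-TJ=(A-I)+(A+I)J$ acts as $-2I$ on $e^\perp$.

**Definition 2.1.** A *standard reformulation* of dimension $\ell$ consists of a product $\mathcal K\subset\mathbb R^\ell$ of SOCs, a matrix $N\in\mathbb R^{\ell\times\ell}$, and affine maps $q:\mathbb R^n\to\mathbb R^\ell$ and $\Pi:\mathbb R^\ell\times\mathbb R^n\to\mathbb R^{2n}$ such that, for every $b\in\mathbb R^n$,
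$$\{\Pi(z,b): z\text{ solves (1.3) with }q=q(b)\}=\{(x_+,x_-):x\text{ solves (1.2)}\}.$$
It is *monotone* if $z^\top Nz\ge0$ for all $z$.

The dependence on $A$ and $B$ is unrestricted, and many $z$ may represent one $x$. For (1.1) it is equivalent to ask only for an affine recovery of $x$, since $(x_+,x_-)=\frac12(Q(x),F(x))$ at every solution.

We use the following properties of the dimension of semialgebraic sets [2, Sections 2.8 and 9.3].

- A finite union has the largest dimension of its members, and semialgebraic maps do not increase dimension.
- A semialgebraic subset of a semialgebraic manifold has full dimension exactly when it has nonempty interior in that manifold.
- A semialgebraic family of sets of dimension at most $a$, indexed by $\Theta$, has a union of dimension at most $a+\dim\Theta$. Equality holds if the sets are disjoint and all have dimension $a$.

In particular, if a one-parameter family of sets of dimension less than $a$ has a union of dimension $a$, then infinitely many members have dimension $a-1$.

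The quadratic form $s^\top Js$ is irreducible for $n\ge3$, which gives one more fact.

**(P)** A polynomial of degree at most two that vanishes on a nonempty open subset of $\partial\mathcal K^n\setminus\{0\}$ is a constant multiple of $s^\top Js$. In particular, such a subset has affine hull $\mathbb R^n$.

**Lemma 2.2.**

(a) *A convex subset of $\mathcal C^n$ containing a point $(s,t)\in\mathcal D^n$ lies in the plane $\mathbb Rs\times\mathbb Rt$.*

(b) *Every $n$-dimensional semialgebraic subset of $\mathcal D^n$ has affine hull $\mathbb R^{2n}$.*

*Proof.* (a) If $(s',t')$ is another point of the set, complementarity of the midpoint gives $\langle s,t'\rangle+\langle s',t\rangle=0$. Both terms are nonnegative, so both vanish. By (2.1), $t'\in\mathbb R_+t$ and $s'\in\mathbb R_+s$.

(b) The set contains nonempty open subsets of $\mathcal D^n\cap\Lambda_\lambda$ for two values of $\lambda$. By (P), its affine hull contains two complementary subspaces. ∎

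**Lemma 2.3.** *Let $f$ be a polynomial of degree at most two on an affine space $E$, let $Y$ be a nonempty, relatively open, semialgebraic subset of $\{f=0\}$, and let $\pi$ be an affine map. Then $\dim\operatorname{aff}\pi(Y)\le\dim\pi(Y)+1$.*

*Proof.* If $\nabla f\ne0$ at some point of $Y$, then near this point $Y$ is a hypersurface of $E$, on which $\pi$ has rank at least $\dim\pi(E)-1$. Hence $\dim\pi(Y)\ge\dim\pi(E)-1$.

Otherwise $Y$ lies in the affine space $E_0=\{\nabla f=0\}$. There $f$ is constant, and therefore zero. So $Y$ is open in $E_0$, and $\pi(Y)$ is open in $\pi(E_0)$. ∎

The next lemma shows that the subspaces $\Lambda_\lambda$ can be recognized from the affine geometry of $\mathcal D^n$.

**Lemma 2.4.** *Let $X\subset\mathcal D^n$ be semialgebraic, with $\dim X=n-1$ and $\dim\operatorname{aff}X\le n$. If $n=3$, assume also that $X$ contains no two-dimensional convex set. Then $\operatorname{aff}X=\Lambda_\lambda$ for some $\lambda\in(0,\infty)$.*

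*Proof.* Put $P=\operatorname{aff}X$ and $X_\lambda=X\cap\Lambda_\lambda$. If some $X_\lambda$ has dimension $n-1$, then (P) gives $P=\Lambda_\lambda$.

Suppose not. Then infinitely many $X_\lambda$ have dimension $n-2$. The direction spaces of their affine hulls lie in $\vec P$ and meet pairwise only in $0$. As $2(n-1)>n$, at most one of these hulls has dimension $n-1$ or more. Discard that one.

Each remaining $X_\lambda$ has interior in its affine hull, so it contains a convex set of dimension $n-2$. A convex subset of $\partial\mathcal K^n$ lies on a ray. Hence $n=3$, and each remaining $X_\lambda$ has as its affine hull a line $\mathbb R(s_\lambda,\lambda Js_\lambda)$, where $s_\lambda=(1,u_\lambda)$ and $\|u_\lambda\|=1$.

If three of the vectors $s_\lambda$ are distinct, they are linearly independent, and their three lines span $P$. Then $P\cap\Lambda_\lambda=\{0\}$ for every other $\lambda$, which is impossible. So $s_\lambda$ takes at most two values. The remaining $X_\lambda$ thus form a two-dimensional set lying in at most two planes. This set contains a disc, contrary to the assumption. ∎

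## 3 The equivalent reformulations and their minimal dimension

We begin with the constructions. Their main ingredient is a second description of $\mathcal C^n$, in which one scalar complementarity pair accounts for the interior of $\{0\}\times\mathcal K^n$.

**Lemma 3.1.** *Fix $\rho>0$ and $u,v\in\operatorname{int}\mathcal K^n$. For $s,t\in\mathbb R^n$ and $\omega\in\mathbb R$, put*
$$w'=t-\omega v,\qquad z'=s+\rho Jw'.$$
*Then $(s,t)\in\mathcal C^n$ if and only if there is an $\omega$ such that*
$$(z',w')\in\mathcal C^n\quad\text{and}\quad(\langle u,s\rangle,\omega)\in\mathcal C^1. \tag{3.1}$$
*This $\omega$ is unique.*

*Proof.* Assume (3.1). We claim that $w'\in\partial\mathcal K^n$, $s\in\mathcal K^n$ and $\langle s,w'\rangle=0$. This is clear if $w'=0$. If $w'\ne0$, then $z'\neq0$, since otherwise $\langle u,s\rangle=-\rho\langle u,Jw'\rangle<0$. By (2.1), $w'\in\partial\mathcal K^n$ and $z'$ is a multiple of $Jw'$. Then $s$ is also a multiple of $Jw'$, with a nonnegative factor because $\langle u,s\rangle\ge0$. The claim follows.

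Now $t=w'+\omega v\in\mathcal K^n$, and $\omega>0$ forces $s=0$. Hence $(s,t)\in\mathcal C^n$. The line $t-\mathbb Rv$ meets $\partial\mathcal K^n$ exactly once, so $\omega$ is unique.

Conversely, let $(s,t)\in\mathcal C^n$ and choose $\omega\ge0$ with $w'\in\partial\mathcal K^n$. If $\omega>0$, then $t$ is interior and $s=0$. In either case $\omega\langle u,s\rangle=0$ and $\langle s,w'\rangle=0$. Finally, $z'\in\mathcal K^n$ and $\langle z',w'\rangle=\rho\,w'^\top Jw'=0$. ∎

For SOCAVEs this gives an explicit formula. Let $(a,c^\top)$ be the first row of $A$. Replacing $(A,x)$ by $(-A,-x)$ if necessary, we may assume $a\ne-1$.

**Theorem 3.1.** *Let $a\neq-1$. For $z=(\tau,x_2,\xi)\in\mathbb R\times\mathbb R^{n-1}\times\mathbb R$, put*
$$x_1=\frac{\xi+b_1-c^\top x_2}{a+1},\qquad x=(x_1,x_2),\qquad w=\big(2\tau-\xi,\ F_2(x),\ \xi-x_1-\tau\big), \tag{3.2}$$
*where $F_2$ consists of the last $n-1$ entries of $F$. Then $z\mapsto x$ is a bijection from the solutions of this standard SOCLCP over $\mathcal K^n\times\mathbb R_+$ onto the solutions of SOCAVEs (1.1).*

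*Proof.* The definition of $x_1$ says that $\xi$ is the first entry of $Q(x)$. Put $\omega=\xi-x_1-\tau$. For fixed $b$, the map $z\mapsto(x,\omega)$ is an affine bijection of $\mathbb R^{n+1}$.

Apply Lemma 3.1 with $\rho=1$, $u=v=e$, $s=Q(x)/2$ and $t=F(x)/2$. Since $s-t=x$, we find
$$z'=(\tau,x_2),\qquad 2w'=(2\tau-\xi,F_2(x)),\qquad2\langle u,s\rangle=\xi.$$
So the SOCLCP is exactly (3.1). By Lemma 3.1, it holds for some $\omega$, then unique, if and only if (1.4) holds. By Lemma 2.1, (1.4) is equivalent to (1.1). ∎

**Remark 3.1.** Applied blockwise, (3.2) gives dimension $n+r$ for (1.1) over a product of $r$ SOCs. Let $A_0$ be the $r\times r$ submatrix of $A$ on the first coordinates of the blocks. After changing the signs of whole blocks, one needs $A_0D+I$ to be nonsingular for some diagonal sign matrix $D$. Such a $D$ exists because $\det(A_0D+I)$ has average $1$ over all of them. The use of sign changes follows [8].

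The same lemma handles SOCGAVEs.

**Theorem 3.2.** *SOCGAVEs (1.2) have a standard reformulation over $\mathcal K^n\times\mathbb R_+^h$ with $h=\max\{d,1\}$.*

*Proof.* Choose $\rho>0$ such that $W=T-\rho SJ=-\rho(S-\rho^{-1}TJ)J$ has nullity $d$. Let the columns $u_j$ of $U\in\mathbb R^{n\times h}$ and $v_j$ of $V\in\mathbb R^{n\times h}$ lie in $\operatorname{int}\mathcal K^n$. For $z',w'\in\mathbb R^n$ and $\zeta,\omega\in\mathbb R^h$, put $s=z'-\rho Jw'$ and $t=w'+V\omega$, and impose
$$Sz'+Ww'+TV\omega=b,\qquad\zeta_1=\langle u_1,s\rangle,\qquad\zeta_j=1+\langle u_j,Jw'\rangle\quad(j\ge2). \tag{3.3}$$
The first equation is $Ss+Tt=b$.

Require also that $(z',w')\in\mathcal C^n$ and $(\zeta_j,\omega_j)\in\mathcal C^1$ for all $j$. For $j\ge2$ we then have $\zeta_j\ge1$, so the $j$th condition only says $\omega_j=0$. By Lemma 3.1, the resulting pairs $(s,t)$ are exactly the solutions of (2.2). It remains to put (3.3) in the form $w=Nz+q(b)$.

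If $d=0$, take $z=(z',\omega)$ and solve for $w=(w',\zeta)$.

If $d\ge1$, take $z=(z',\zeta)$ and $w=(w',\omega)$. Let the columns of $Y$ and $Y'$ be bases of $\ker W^\top$ and $\ker W$. The matrix $Y^\top T$ has rank $d$, since $y^\top W=y^\top T=0$ implies $y^\top[S\ T]=0$ and hence $y=0$. For generic $U$ and $V$, both $Y^\top TV$ and $U^\top JY'$ are therefore nonsingular. The homogeneous system
$$Ww'+TV\omega=0,\qquad U^\top Jw'=0$$
then gives first $\omega=0$ and next $w'=0$. So (3.3) determines $w$ as an affine function of $(z,b)$. ∎

These reformulations need not be monotone when (2.2) is. The next ones are. They combine a pivot with the splitting of one SOC into smaller ones used by Ben-Tal and Nemirovski [1].

**Theorem 3.3.** *SOCGAVEs (1.2) have a standard reformulation of dimension $n+\min\{k,2\}$ over at most two SOCs, which is monotone whenever (2.2) is monotone.*

*Proof.* Exchanging $s$ and $t$ if necessary, assume $k=\dim\ker S$. If $k=0$, take $z=t$ and $w=s=S^{-1}(b-Tt)$, as in [11].

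Let $k\ge1$. The projection $\mathcal T$ of $\mathcal M$ onto the $t$-coordinates has dimension $n-k$. The $k$-dimensional subspaces $Y$ with $Y\cap\mathcal T=\{0\}$ and $Y^\perp\cap\ker S=\{0\}$ are dense in the Grassmannian. We can therefore choose one that meets $\operatorname{int}\mathcal K^n$. It satisfies
$$\mathcal M\cap(Y^\perp\times Y)=\{0\}. \tag{3.4}$$

Choose $G$ with $G^\top JG=J$ whose first $k$ columns span $Y$ and whose first column lies in $\operatorname{int}\mathcal K^n$. The change of variables $(s,t)\mapsto(G^\top s,G^{-1}t)$ preserves $\mathcal C^n$ and $\langle s,t\rangle$. We may thus assume $Y=\mathbb R^k\times\{0\}$. Write $s=(\bar s,\hat s)$ and $t=(\bar t,\hat t)$ with $\bar s,\bar t\in\mathbb R^k$. By (3.4), the equation in (2.2) determines $(\hat s,\bar t)$ as a linear function of $(\bar s,\hat t,b)$.

With new scalar variables $\sigma$ and $\tau$, set
$$z=\big(\bar s,(\tau,\hat t)\big),\qquad w=\big(\bar t-\tau,(\bar s,\hat s)\big),\qquad\mathcal K=\mathbb R_+\times\mathcal K^n\qquad\text{if }k=1,$$
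$$z=\big((\bar s,\sigma),(\tau,\hat t)\big),\quad w=\big((\bar t,-\tau),(\sigma,\hat s)\big),\quad\mathcal K=\mathcal K^{k+1}\times\mathcal K^{n-k+1}\quad\text{if }k\ge2.$$
In both cases $z,w\in\mathcal K$ implies $s,t\in\mathcal K^n$. The converse holds with $\sigma=\|\hat s\|$ and $\tau=\|\hat t\|$. Since $\langle z,w\rangle=\langle s,t\rangle$ identically, we have a standard reformulation.

For every $k$, putting $b=0$ gives $z^\top Nz=\langle s,t\rangle$ with $(s,t)\in\mathcal M$. This proves the statement about monotonicity. ∎

We turn to the lower bounds. Given any standard reformulation, put
$$\mathcal Z=\{(z,b):z\text{ solves (1.3) with }q=q(b)\}.$$
Every point of $\mathcal C^n$ solves (2.2) for some $b$, so $\Pi(\mathcal Z)=\mathcal C^n$. If $R$ is a right inverse of $[S\ T]$, adding $R(b-[S\ T]\Pi)$ to $\Pi$ does not change it on $\mathcal Z$. We may therefore assume
$$[S\ T]\,\Pi(z,b)=b\qquad\text{for all }(z,b). \tag{3.5}$$
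It follows that $q$ is injective. Otherwise $\mathcal Z$ would contain a line along which $b$ varies, and by (3.5) its image would be a line in the pointed cone $\mathcal K^n\times\mathcal K^n$.

**Lemma 3.2.** *If a standard reformulation has dimension at most $n+1$, then its cone is $\mathcal K^n$, $\mathcal K^{n+1}$ or, up to the order of the factors, $\mathcal K^n\times\mathbb R_+$.*

*Proof.* Let $\mathcal K=\prod_i\mathcal K^{\ell_i}$. By (2.1), $\mathcal C^m$ is the union of a semialgebraic family of convex sets whose index set has dimension $\max\{m-2,0\}$. Hence $\mathcal Z$ is the union of such a family with an index set of dimension $\sum_i\max\{\ell_i-2,0\}$.

By Lemma 2.2(a), the image of each member meets $\mathcal D^n$ in dimension at most two. These images cover $\mathcal D^n$, so
$$\sum_i\max\{\ell_i-2,0\}\ge n-2.$$
With two or more blocks of dimension at least three, the left side would be at most $\ell-4\le n-3$. So there is exactly one such block, and its dimension is at least $n$. ∎

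This leads us to the cones $\mathcal K=\mathcal K^m\times\mathbb R_+^h$, with arbitrary $m\ge1$ and $h\ge0$. Write $z=(z',\zeta)$ and $w=Nz+q(b)=(w',\omega)$ accordingly, and let $N'$ be the leading $m\times m$ block of $N$. For $\mu>0$, set
$$\mathcal Z_\mu=\{(z,b)\in\mathcal Z:\ z'\in\partial\mathcal K^m\setminus\{0\},\ w'=\mu Jz'\}.$$
The multiplier $\mu$ and the pencil $\mu J-N'$ are familiar from algorithms for SOCLCP [15]. The next lemma ties $\mu$ to the multiplier $\lambda$ of the original equation.

**Lemma 3.3.** *Consider a standard reformulation over $\mathcal K^m\times\mathbb R^h_+$, and assume $n\ge4$ or $h=0$. For infinitely many $\mu>0$, the matrix $\mu J-N'$ is nonsingular and $\Pi(\mathcal Z_\mu)$ contains an $(n-1)$-dimensional semialgebraic set $X\subset\mathcal D^n$ with $\operatorname{aff}X=\Lambda_\lambda$ for some $\lambda\in(0,\infty)$.*

*Proof.* Partition $\mathcal Z$ according to the pattern $\sigma$ that records which entries of $(\zeta,\omega)$ are zero and which are positive. For each pattern, the points with $z'=0$ form a convex set, and so do those with $w'=0$. By Lemma 2.2(a), the images of these finitely many sets meet $\mathcal D^n$ in dimension at most $2<n$. Every other point lies in some $\mathcal Z_\mu$.

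Let $Y_{\mu,\sigma}$ consist of the points of $\mathcal Z_\mu$ with pattern $\sigma$ whose image $(s,t)$ lies in $\mathcal D^n$, and put $X_{\mu,\sigma}=\Pi(Y_{\mu,\sigma})$. On $\mathcal Z$, the condition $(s,t)\in\mathcal D^n$ means $s_1,t_1>0$. So $Y_{\mu,\sigma}$ is defined by affine equations, strict affine inequalities and the single quadratic equation $z'^\top Jz'=0$. When it is nonempty, Lemma 2.3 gives
$$\dim\operatorname{aff}X_{\mu,\sigma}\le\dim X_{\mu,\sigma}+1.$$
Lemma 2.2(b) now excludes $\dim X_{\mu,\sigma}=n$. The union of the sets $X_{\mu,\sigma}$ has dimension $n$. Hence, for some $\sigma$ and infinitely many $\mu$,
$$\dim X_{\mu,\sigma}=n-1,\qquad\dim\operatorname{aff}X_{\mu,\sigma}\le n.$$
Discard the finitely many $\mu$ for which $\mu J-N'$ is singular.

If $n\ge4$, Lemma 2.4 finishes the proof. If $h=0$, then $z=(\mu J-N)^{-1}q(b)$ on $\mathcal Z_\mu$, so both $z$ and $\Pi(z,b)$ are injective affine functions of $b$. Thus $X_{\mu,\sigma}$ is an affine copy of a subset of $\partial\mathcal K^m$ and contains no two-dimensional convex set. Lemma 2.4 applies again. ∎

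**Theorem 3.4.** *SOCGAVEs (1.2) have a standard reformulation over a single cone $\mathcal K^\ell$, for some $\ell$, if and only if $k=0$. For SOCAVEs (1.1), this means that $1$ and $-1$ are not both eigenvalues of $A$.*

*Proof.* Sufficiency is the case $k=0$ in the proof of Theorem 3.3. Conversely, take a reformulation over $\mathcal K^\ell$. Whenever $\mu J-N$ is nonsingular, define affine maps of $b$ by
$$z_\mu(b)=(\mu J-N)^{-1}q(b),\qquad w_\mu(b)=\mu Jz_\mu(b),\qquad\Psi_\mu(b)=(s_\mu(b),t_\mu(b))=\Pi(z_\mu(b),b).$$
Their coefficients are rational in $\mu$. As $\mu\to\infty$, these maps converge to $z_\infty=0$, $w_\infty=q$ and $\Psi_\infty=\Pi(0,\cdot)$. By (3.5), every $\Psi_\mu$, including $\Psi_\infty$, is a right inverse of $[S\ T]$.

Let $\mu$, $X$ and $\lambda$ be as in Lemma 3.3. The $n$-dimensional range of $\Psi_\mu$ contains $X$, so it equals $\Lambda_\lambda$. This has three consequences.

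1. $\Psi_\mu(0)=0$.
2. The maps $s_\mu$ and $Jt_\mu$ are linearly dependent.
3. The polynomials $w_\mu^\top Jw_\mu$ and $s_\mu^\top Js_\mu+t_\mu^\top Jt_\mu$ in $b$ are linearly dependent.

For the third, use $s=s_\mu(b)$ as the coordinate. The first polynomial vanishes on the $(n-1)$-dimensional subset of $\partial\mathcal K^n$ given by $X$, the second equals $(1+\lambda^2)s^\top Js$, and (P) applies.

Statements 1–3 say that certain rational functions of $\mu$ vanish, namely some coefficients and some $2\times2$ minors of coefficients. They hold for infinitely many $\mu$, hence identically, and hence for $\mu=\infty$. Therefore $\Psi_\infty$ is a linear bijection onto some $\Lambda_\nu$ with $\nu\in\mathbb R\cup\{\infty\}$. Since it is a right inverse of $[S\ T]$, we have $\mathcal M\cap\Lambda_\nu=\{0\}$. If $\nu\in\{0,\infty\}$, this says $k=0$.

Suppose $\nu\notin\{0,\infty\}$. Then $s_\infty$ is invertible. Comparing quadratic parts in statement 3 gives a constant $\kappa$ with
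$$\vec q(b)^\top J\,\vec q(b)=\kappa\,s_\infty(b)^\top Js_\infty(b)\qquad\text{for all }b.$$
If $\kappa\le0$, then $J$ is positive semidefinite on $\vec q(s_\infty^{-1}(e^\perp))$, a subspace of dimension $n-1\ge2$. This is impossible, since such a subspace contains a nonzero vector with first entry zero. So $\kappa>0$.

Choose $b$ with $s_\infty(b)^\top Js_\infty(b)>0$. Then $\vec q(b)\in\pm\operatorname{int}\mathcal K^\ell$. After multiplying $b$ by a large number of the appropriate sign, we have $q(b)\in\mathcal K^\ell$. Thus $z=0$ solves (1.3), and $\Psi_\infty(b)\in\mathcal C^n$. But
$$\langle s_\infty(b),t_\infty(b)\rangle=\nu\,s_\infty(b)^\top Js_\infty(b)\ne0,$$
a contradiction. ∎

Enlarging the cone does not save any of the scalar variables in Theorem 3.2 either.

**Theorem 3.5.** *If $k\ge1$, every standard reformulation over $\mathcal K^m\times\mathbb R_+^h$ has $h\ge\max\{d,1\}$, whatever the value of $m$.*

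*Proof.* Theorem 3.4 gives $h\ge1$. Let $d\ge2$, so that $n\ge4$ by (2.3). Take $\mu$ and $\lambda$ from Lemma 3.3, and consider the affine space
$$E=\{(z,b):w'=\mu Jz'\}\supset\mathcal Z_\mu.$$
Its image under $\Pi$ contains $\Lambda_\lambda$. By (3.5), the image of $E\cap\{b=0\}$ contains $\mathcal M\cap\Lambda_\lambda$, which has dimension at least $d$. On the other hand, $E\cap\{b=0\}$ has dimension $h$, because $\mu J-N'$ is nonsingular. ∎

Combining these results gives the minimal dimension.

**Theorem 3.6.** *Let $n\ge3$ and $\operatorname{rank}[A\ B]=n$. The minimal dimension of a standard reformulation of SOCGAVEs (1.2) is*
$$\begin{cases}n,&k=0,\\ n+1,&k\ge1\text{ and }d\le1,\\ n+2,&d\ge2.\end{cases}$$
*For SOCAVEs (1.1) it is $n+\min\{k,1\}$.*

*Proof.* Theorems 3.2 and 3.3 attain these values. By Lemma 3.2, the only possible cones of dimension at most $n+1$ are $\mathcal K^n$, $\mathcal K^{n+1}$ and $\mathcal K^n\times\mathbb R_+$. Theorem 3.4 excludes the first two when $k\ge1$, and Theorem 3.5 excludes all three when $d\ge2$. For (1.1), recall that $d\le1$. ∎

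It remains to show that monotonicity costs a second variable when $k\ge2$.

**Theorem 3.7.** *Let $n\ge3$ and $\operatorname{rank}[A\ B]=n$, and let (2.2) be monotone. For SOCAVEs (1.1), this means $\|A^{-1}\|\le1$. Then the minimal dimension of a monotone standard reformulation is $n+\min\{k,2\}$.*

*Proof.* By Theorems 3.3 and 3.6, we only have to exclude a monotone reformulation of dimension $n+1$ when $k\ge2$. Suppose one exists. Then $n\ge4$ by (2.3), and $\mathcal K=\mathcal K^n\times\mathbb R_+$ by Lemma 3.2 and Theorem 3.4.

On the space $\mathbb R^{2n+1}$ of pairs $(z,b)$, define the affine map $p(z,b)=(z',w')$. Put $H_1=\{\zeta=0\}$ and $H_2=\{\omega=0\}$. Then $\mathcal Z=\mathcal Z^1\cup\mathcal Z^2$, where
$$\mathcal Z^i=\{(z,b)\in H_i:\ p(z,b)\in\mathcal C^n,\ \zeta+\omega\ge0\}.$$
Call $i$ *dominant* if $\Pi(\mathcal Z^i)\cap\mathcal D^n$ has dimension $n$. At least one index is dominant, and $\Pi(H_i)=\mathbb R^{2n}$ for every dominant $i$ by Lemma 2.2(b). We proceed in four steps.

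(a) *For dominant $i$, there is an affine bijection $\Phi_i$ of $\mathbb R^{2n}$ with $\Pi=\Phi_i\circ p$ on $H_i$.*

Let $y\in\vec H_i$ satisfy $\vec p(y)=0$. Choose its sign so that $\zeta+\omega$ does not decrease along $y$. Then $\mathcal Z^i+\mathbb R_+y\subset\mathcal Z^i$. By Lemma 2.2(a), $\vec\Pi(y)\in\mathbb Rs\times\mathbb Rt$ for every $(s,t)\in\Pi(\mathcal Z^i)\cap\mathcal D^n$. As $n>2$, two distinct such planes occur, and they meet only in $0$. So $\vec\Pi(y)=0$.

Hence $\Pi$ factors through $p$ on $H_i$. Since $\Pi(H_i)=\mathbb R^{2n}$, we must have $p(H_i)=\mathbb R^{2n}$, and the factor $\Phi_i$ is bijective.

(b) *The map $\Phi_i$ is linear, and there is a Möbius transformation $g_i$ with $\Phi_i(\Lambda_\mu)=\Lambda_{g_i(\mu)}$ for all $\mu\in\mathbb R\cup\{\infty\}$.*

The parts of $\mathcal Z^i$ with $z'=0$ or $w'=0$ are convex, so their images meet $\mathcal D^n$ in dimension at most two. Thus $\Phi_i$ maps a nonempty open semialgebraic subset $O$ of $\mathcal D^n$ into $\mathcal D^n$. For $\mu$ in an interval, Lemma 2.4 applies to $\Phi_i(O\cap\Lambda_\mu)$ and shows that $\Phi_i(\Lambda_\mu)$ is some $\Lambda_\lambda$. Two values of $\mu$ give $\Phi_i(0)=0$.

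Identify $(s,t)$ with the matrix $[s\ \ Jt]\in\mathbb R^n\otimes\mathbb R^2$. The $\Lambda_\mu$ become the spaces $\mathbb R^n\otimes v$ with $0\ne v\in\mathbb R^2$. After composition with a suitable invertible map of the second factor, $\Phi_i$ preserves three of them, say those belonging to $v_1$, $v_2$ and $v_1+v_2$. Such a linear map has the form $G\otimes I$ and preserves them all. This proves (b).

(c) *All dominant indices have the same transformation $g$, and $g([0,\infty])\supset[0,\infty]$.*

Since $p$ is onto, $\ker\vec p$ is a line. If both indices are dominant, the range of $\Phi_1-\Phi_2$ lies in $\vec\Pi(\ker\vec p)$, so this difference has rank at most one. Then $\Phi_1(\Lambda_\mu)\cap\Phi_2(\Lambda_\mu)\ne\{0\}$ for every $\mu$, and $g_1=g_2$.

Now $\mathcal C^n\subset\bigcup_{\mu\in[0,\infty]}\Lambda_\mu$, and the images of the dominant $\mathcal Z^i$ cover a dense subset of $\mathcal D^n$. Hence the closed set $g([0,\infty])$ contains $[0,\infty]$.

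(d) *The matrix $N$ is not monotone.*

By (c), $g^{-1}(0)$ and $g^{-1}(\infty)$ are distinct points of $[0,\infty]$. So some $\mu\in(0,\infty]$ has $g(\mu)\in\{0,\infty\}$, and then
$$\dim(\mathcal M\cap\Lambda_{g(\mu)})\ge k\ge2.$$
Fix a dominant $i$, and choose a plane $P\subset\vec H_i$ that $\vec\Pi$ maps injectively into this intersection. By (3.5), $b=0$ on $P$. For $(z,0)\in P$, write $Nz=(y',\eta)$. Then
$$\vec p(z,0)=(z',y')\in\Lambda_\mu,\qquad\zeta\eta=0,$$
and $\vec p$ is injective on $P$.

If $\mu=\infty$, then $z'=0$ on $P$. Only the coordinate $\zeta$ remains, which contradicts $\dim P=2$. So $\mu<\infty$, and $z'$ ranges over a plane of $\mathbb R^n$. Taking $z'\ne0$ with first entry zero gives
$$z^\top Nz=\mu\,z'^\top Jz'<0.$$
This contradiction proves the theorem. ∎

## 4 Examples

The first three examples show that the nontrivial cases of Theorems 3.6 and 3.7 all occur. The fourth concerns a fixed right-hand side.

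**Example 4.1.** Let $A=J$ in (1.1), so that $\|A^{-1}\|=1$ and $k=1$. Theorem 3.1 gives
$$N=\begin{bmatrix}2&0&-1\\0&-2I&0\\-1&0&\frac12\end{bmatrix},\qquad q(b)=\begin{bmatrix}0\\-b_2\\-b_1/2\end{bmatrix},\qquad\mathcal K=\mathcal K^n\times\mathbb R_+,$$
with $z=(\tau,x_2,\xi)$ and $x_1=(\xi+b_1)/2$. For $n\ge3$ this dimension is minimal, and no single cone can be used.

For $n=2$, $A$ is the matrix of the three toy examples in [3]. There $\mathcal K^2$ is a rotated orthant, and the sign changes of [8] give a standard problem over $\mathcal K^2$ itself. The assumption $n\ge3$ is therefore needed in our lower bounds.

**Example 4.2.** Let $A=\operatorname{diag}(1,1,-1,-1)$ in (1.1). Then $\|A^{-1}\|=1$ and $k=2$. The generalized problem (1.4) is monotone and has dimension $4$. The smallest standard reformulation has dimension $5$, and the smallest monotone one has dimension $6$.

**Example 4.3.** Let $n=2m\ge4$, and consider (1.2) with the $m\times m$ blocks
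$$A=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\I&0\end{bmatrix}.$$
The last $m$ columns of $S+\lambda TJ$ vanish, so $d=k=m$ by (2.3). The minimal dimension is $n+2$. A reformulation using one SOC together with half-lines needs $n/2$ half-lines, however large the SOC is.

**Example 4.4.** Consider (1.1) with
$$A=\begin{bmatrix}0&-1&1&1\\0&-1&0&1\\0&0&0&1\\1&-1&0&0\end{bmatrix},\qquad b=0.$$
Since $\det A=-1$, the solution set is also the set of equilibrium points of the dynamical system of [3]. We claim that *it is not an affine image of the solution set of (1.3) over a single cone $\mathcal K^\ell$, for any $\ell$, $N$ and $q$.*

In the open region $\Omega=\{|x_1|<\|x_2\|\}$ we have $|x|=(\|x_2\|,\beta x_2)$, where $\beta=x_1/\|x_2\|\in(-1,1)$. The second and third equations of (1.1) give $x_2=\alpha(\beta,\,1+\beta,\,\beta+\beta^2)$ for some $\alpha$. Because
$$\beta^2+(1+\beta)^2+(\beta+\beta^2)^2=(1+\beta+\beta^2)^2,$$
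the first equation holds exactly when $\alpha>0$, and the fourth then holds automatically. So the solutions in $\Omega$ form the surface
$$\Sigma=\{\alpha(\beta+\beta^2+\beta^3,\ \beta,\ 1+\beta,\ \beta+\beta^2):\ \alpha>0,\ |\beta|<1\}.$$
The four polynomials are linearly independent. Hence every two-dimensional semialgebraic subset of $\Sigma$ has affine hull $\mathbb R^4$.

Suppose an affine map $\pi$ takes the solution set of (1.3) over $\mathcal K^\ell$ onto that of (1.1). By (2.1), each solution $z$ satisfies $z=0$, or $w=0$, or $(\mu J-N)z=q$ with $z\in\partial\mathcal K^\ell\setminus\{0\}$ and $\mu>0$. The point $z=0$ and the values of $\mu$ with $\mu J-N$ nonsingular contribute a set of dimension at most one. So one of the finitely many remaining pieces has an image that meets $\Omega$ in a two-dimensional set $X\subset\Sigma$.

For the convex piece $w=0$, we would have $\dim\operatorname{aff}X=2$. For a fixed $\mu$, Lemma 2.3 gives $\dim\operatorname{aff}X\le3$. Both contradict $\operatorname{aff}X=\mathbb R^4$, which proves the claim.

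Replacing $A$ by $\operatorname{diag}(A,2I)$ gives the same conclusion for every $n\ge4$, since the added coordinates vanish at all solutions in $\Omega$.

## 5 Brief conclusion

For SOCAVEs over one cone of dimension $n\ge3$, and for reformulations that are affine in $b$, the generalized formulation of [3] can always be made standard by adding one scalar variable. If $1$ and $-1$ are both eigenvalues of $A$, that variable cannot be omitted, and no enlargement of the cone can replace it. Under $\|A^{-1}\|\le1$, keeping monotonicity requires a second variable exactly when both eigenspaces have dimension at least two. For equations over a product of $r$ cones, Remark 3.1 gives the upper bound $n+r$, and we have not determined whether it is sharp for $r\ge2$.

## References

[1] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone, *Math. Oper. Res.*, 26: 193–205, 2001.

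[2] J. Bochnak, M. Coste, M.-F. Roy. Real Algebraic Geometry, *Springer*, Berlin, 1998.

[3] C.-R. Chen, D.-M. Yu, D.-R. Han, C.-F. Ma. A dynamical system based on projection operator for solving absolute value equations associated with second-order cone, arXiv:2208.05308, 2022.

[4] M. Fukushima, Z.-Q. Luo, P. Tseng. Smoothing functions for second-order-cone complementarity problems, *SIAM J. Optim.*, 12: 436–460, 2001.

[5] J. Gouveia, P.A. Parrilo, R.R. Thomas. Lifts of convex sets and cone factorizations, *Math. Oper. Res.*, 38: 248–264, 2013.

[6] M.S. Gowda. On reducing a monotone horizontal LCP to an LCP, *Appl. Math. Lett.*, 8: 97–100, 1995.

[7] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, P.M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319, 2024.

[8] S.-L. Hu, Z.-H. Huang. A note on absolute value equations, *Optim. Lett.*, 4: 417–424, 2010.

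[9] S.-L. Hu, Z.-H. Huang, Q. Zhang. A generalized Newton method for absolute value equations associated with second order cones, *J. Comput. Appl. Math.*, 235: 1490–1501, 2011.

[10] O.L. Mangasarian, R.R. Meyer. Absolute value equations, *Linear Algebra Appl.*, 419: 359–367, 2006.

[11] X.-H. Miao, J.-S. Chen. On matrix characterizations for $P$-property of the linear transformation in second-order cone linear complementarity problems, *Linear Algebra Appl.*, 613: 271–294, 2021.

[12] X.-H. Miao, J.-T. Yang, B. Saheya, J.-S. Chen. A smoothing Newton method for absolute value equation associated with second-order cone, *Appl. Numer. Math.*, 120: 82–96, 2017.

[13] O. Prokopyev. On equivalent reformulations for absolute value equations, *Comput. Optim. Appl.*, 44: 363–372, 2009.

[14] R.H. Tütüncü, M.J. Todd. Reducing horizontal linear complementarity problems, *Linear Algebra Appl.*, 223/224: 717–729, 1995.

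[15] L.-H. Zhang, W.H. Yang. An efficient algorithm for second-order cone linear complementarity problems, *Math. Comp.*, 83: 1701–1726, 2014.
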